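# A SHORT PROOF OF THE NICHTNEGATIVSTELLENSATZ FOR THE NONCOMMUTATIVE BALL AND POLYDISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cafuta, Klep and Povh proved that a noncommutative (nc) polynomial of degree at most $2d$ is positive semidefinite on the nc ball, or on the nc polydisc, exactly when it is a weighted sum of hermitian squares with terms of degree at most $2d+2$. We give a short, self-contained proof. It has three steps:

- one coefficient shows that weighted squares cannot cancel;
- the shortest vector of a compact convex set yields either the decomposition or a scalar product;
- in the second case, the usual compressed multiplication operators give a point where positivity fails.

The proof does not use closedness of the quadratic module, Carathéodory's theorem, polynomial identities, flat extensions or quotient spaces. It also covers degree $2d+1$, and it carries over to the theorem of Helton, Klep and McCullough on matrix polynomials under a monic concave constraint.

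2020 *Mathematics Subject Classification.* Primary 14P10, 90C22; Secondary 13J30, 47A57.

*Key words and phrases.* noncommutative polynomial, sum of hermitian squares, Nichtnegativstellensatz, theorem of the alternative, semidefinite programming.

## 1. Introduction

By theorems of Helton [Hel02] and McCullough [McC01], an nc polynomial that is positive semidefinite at all tuples of symmetric matrices is a sum of hermitian squares. Cafuta, Klep and Povh [CKP12, Theorem 3.4] obtained a counterpart for the nc ball and the nc polydisc. Their *Nichtnegativstellensatz* requires no strict positivity and bounds the degrees in the certificate. This note simplifies its proof.

**1.1. Motivation.** Constrained eigenvalue optimization of nc polynomials is generally treated by a hierarchy of semidefinite programs (SDPs) [PNA10]. The Nichtnegativstellensatz says that one SDP is enough on the ball and the polydisc, so an elementary explanation of it is worth having.

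The proofs known to us share the plan of McCullough and Putinar [MP05]. One shows that a cone of weighted squares is closed, separates a polynomial from it, and applies a Gelfand-Naimark-Segal (GNS) construction. In [CKP12], closedness comes from the absence of polynomial identities, Carathéodory's theorem and a properness lemma. The separating functional may be degenerate, and it is modified into a flat one before the GNS step.

The closest earlier argument, and the simplest we know, is that of Helton, Klep and McCullough [HKM12], who allow matrix coefficients and any monic concave constraint. They replace flatness by an orthogonal compression. They still prove closedness, and they make the separating functional nondegenerate by adding a second functional, built from a dense sequence of matrix tuples. Volčič [Vol21, §5.1] obtains a nondegenerate functional directly by separation, after using a faithful matrix evaluation and Carathéodory's theorem to show that his cone is salient and closed. The extensions to operator coefficients [Zal17, JKM25, JKM26, JKV26] also rest on closedness theorems.

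**1.2. Contribution.** Instead of separating $f$ from the cone, we place $-f$ and the normalized weighted squares in one convex set $C$. This set is compact, being a linear image of a compact set of Gram matrices.

If $0\notin C$, the point of $C$ nearest to $0$ is a functional that is negative at $f$ and *strictly* positive on nonzero weighted squares. It can be used without modification. If $0\in C$, then $\tau f$ is a sum of weighted squares for some $\tau\ge0$, and a single coefficient shows that $\tau\ne0$. The table lists the steps that disappear.

| Step not needed here | In [CKP12] | In [HKM12] |
|---|---|---|
| Absence of polynomial identities | Lemma 3.5, Prop. 3.6 | norm (10), Lemma 3.2 |
| Closedness, via Carathéodory's theorem | Prop. 3.12 | Prop. 3.1 |
| Modifying the separating functional | Lemmas 3.10, 3.13 | Lemma 3.2, §3.3 |
| Handling a degenerate form | Prop. 3.11 | Prop. 2.5 |
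| Reduction to a linear pencil | not used | Lemma 2.2 |

The individual tools are not new. The dichotomy is a semidefinite form of Gordan's alternative [Gor73]. The coefficient argument is the lowest-degree version of the familiar remark that highest-degree terms of hermitian squares cannot cancel. The compression in §3.3.3 is taken from [HKM12, Proposition 2.5], which builds on [McC01], and our estimate (6) is a geometric form of [CKP12, (23)]. What we add is the observation that the first two tools replace all of the preparation for the GNS step.

**1.3. Reader's guide.** Notation is fixed in §2. The theorem and its entire proof are in §3. The remaining sections are supplements: §4 recovers the optimization results of [CKP12], and §5 runs the same proof in the setting of [HKM12].

## 2. Notation and Preliminaries

**2.1. Words and nc polynomials.** Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $\underline X=(X_1,\dots,X_n)$. Its elements are finite sums $p=\sum_w p_ww$ over words $w$, and $w$ *occurs* in $p$ if $p_w\neq0$. The subspace $\mathbb R\langle\underline X\rangle_d$ of polynomials of degree at most $d$ has dimension $\sigma(d)=1+n+\dots+n^d$. The linear involution $*$ reverses words, and $p$ is *symmetric* if $p=p^*$. We write
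$$p\bullet q:=\sum_w p_wq_w,\qquad |p|^2:=p\bullet p .$$
Since $*$ permutes the words, $p^*\bullet q^*=p\bullet q$.

**2.2. The ball and the polydisc.** Polynomials are evaluated at tuples $\underline A=(A_1,\dots,A_n)$ of real symmetric matrices of a common size, so $p^*(\underline A)=p(\underline A)^{\mathsf T}$. The notation $B\succeq0$ means that $B$ is symmetric and positive semidefinite.

Throughout, $S$ is a set of polynomials of the form
$$s=1-\sum_{j\in J}X_j^2,\qquad \varnothing\ne J\subseteq\{1,\dots,n\}. \tag{1}$$
Let $\mathcal D_S$ consist of all tuples $\underline A$ with $s(\underline A)\succeq0$ for every $s\in S$, and let $\mathcal D_S(k)$ consist of those of size $k$. The choice $S=\{1-\sum_{j=1}^nX_j^2\}$ gives the *nc ball* $\mathbb B$. The choice $S=\{1-X_1^2,\dots,1-X_n^2\}$ gives the *nc polydisc* $\mathbb D$.

## 3. The Nichtnegativstellensatz

**3.1. Truncated quadratic modules.** Fix $d\geq0$. Call a pair $(s,p)$ *admissible* if either $s=1$ and $p\in\mathbb R\langle\underline X\rangle_{d+1}$, or $s\in S$ and $p\in\mathbb R\langle\underline X\rangle_d$. The *truncated quadratic module* is the set of finite sums
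$$M_{S,d+1}:=\Big\{\sum_i p_i^*s_ip_i \;\Big|\; (s_i,p_i)\text{ admissible}\Big\}\subseteq\mathbb R\langle\underline X\rangle_{2d+2}.$$
For the ball and the polydisc these are the cones $M_{\mathbb B,d+1}$ and $M_{\mathbb D,d+1}$ of [CKP12].

**3.2. Main result.**

**Theorem 3.1** (Nichtnegativstellensatz). *Let $S$ consist of polynomials of the form* (1), *and let $f\in\mathbb R\langle\underline X\rangle_{2d+1}$. The following are equivalent:*

(i) $f(\underline A)\succeq0$ *for all* $\underline A\in\mathcal D_S$;

(ii) $f=f^*$, *and* $f(\underline A)\succeq0$ *for all* $\underline A\in\mathcal D_S(\sigma(d))$;

(iii) $f\in M_{S,d+1}$.

For $\deg f\le2d$ and $\mathcal D_S=\mathbb B$ or $\mathbb D$, the equivalence of (i) and (iii) is [CKP12, Theorem 3.4]. Item (ii) is the accompanying bound on the size of the matrices. Degree $2d+1$ is already allowed in [HKM12].

**3.3. Proof of Theorem 3.1.**

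3.3.1. *Weighted squares do not cancel.*

**Lemma 3.2.** *If $\sum_ip_i^*s_ip_i=0$ and every $s_i$ has constant term $1$, then every $p_i$ is zero.*

*Proof.* Otherwise let $w$ be a shortest word occurring in any of the $p_i$. The product $p_i^*s_ip_i$ expands into multiples of words $u^*zv$, where $u,v$ occur in $p_i$ and $z$ occurs in $s_i$. Since $u$ and $v$ are at least as long as $w$, the equality $u^*zv=w^*w$ forces $z=1$ and $u=v=w$. So the coefficient of $w^*w$ in the sum is $\sum_i(p_i)_w^2>0$, a contradiction. ∎

3.3.2. *An alternative.*

**Lemma 3.3.** *Let $f\in\mathbb R\langle\underline X\rangle_{2d+2}$ be symmetric. Then either $f\in M_{S,d+1}$, or there is a linear functional $L$ on $\mathbb R\langle\underline X\rangle_{2d+2}$ such that $L(g^*)=L(g)$ for all $g$, and*
$$L(f)<0,\qquad L(p^*sp)>0\quad\text{for all admissible }(s,p)\text{ with }p\ne0. \tag{2}$$

*Proof.* Let $C$ be the set of all polynomials
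$$\sum_ip_i^*s_ip_i-\tau f,\qquad (s_i,p_i)\text{ admissible},\quad \tau\ge0,\quad \tau+\sum_i|p_i|^2=1. \tag{3}$$
Write $\vec p$ for the column of coefficients of $p$. The polynomial (3) depends linearly on $\tau$ and the Gram matrices $G_s=\sum_{i:\,s_i=s}\vec p_i\,\vec p_i^{\,\mathsf T}$, $s\in S\cup\{1\}$. The block diagonal matrix with blocks $\tau$ and $G_s$ ranges over all positive semidefinite matrices of that shape with trace $1$. Hence $C$ is compact and convex. Choose $\ell\in C$ with $|\ell|$ minimal.

If $\ell=0$, then $\tau f=\sum_ip_i^*s_ip_i$ with data as in (3). Here $\tau=0$ would give $\sum_i|p_i|^2=1$, contradicting Lemma 3.2. Dividing by $\tau$ shows that $f\in M_{S,d+1}$.

If $\ell\neq0$, put $L(g):=\ell\bullet g$. Then $L(g^*)=L(g)$, because $\ell$ is symmetric. For $c\in C$, the function $\varepsilon\mapsto|\ell+\varepsilon(c-\ell)|^2$ on $[0,1]$ is smallest at $0$. Its derivative there is thus nonnegative, which says that $L(c)\ge|\ell|^2>0$. Taking $c=-f$ and $c=p^*sp/|p|^2$ gives (2). ∎

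3.3.3. *Concluding the proof.*

(ii)⇒(iii). Suppose $f\notin M_{S,d+1}$, and take $L$ from Lemma 3.3. By (2) with $s=1$,
$$\langle p,q\rangle:=L(q^*p)$$
is a scalar product on $\mathbb R\langle\underline X\rangle_{d+1}$. Denote its norm by $\|\cdot\|$, and let $P$ be the orthogonal projection onto $E:=\mathbb R\langle\underline X\rangle_d$. Define
$$A_j:E\to E,\qquad A_jp:=P(X_jp). \tag{4}$$
These operators are symmetric, since for $p,q\in E$,
$$\langle A_jp,q\rangle=L(q^*X_jp)=\langle p,A_jq\rangle. \tag{5}$$
A projection does not increase norms. So for $s\in S$ as in (1) and $p\in E$,
$$\langle s(\underline A)p,p\rangle=\|p\|^2-\sum_{j\in J}\|P(X_jp)\|^2\ \ge\ \|p\|^2-\sum_{j\in J}\|X_jp\|^2=L(p^*sp)\ge0. \tag{6}$$
Written in an orthonormal basis of $E$, the tuple $\underline A$ therefore lies in $\mathcal D_S(\sigma(d))$.

Let $\xi:=1\in E$. By (4) and induction, $v(\underline A)\xi=v$ for every word $v$ of length at most $d$. Each nonempty word $w$ of length at most $2d+1$ can be written as $u^*X_jv$ with $u,v$ of length at most $d$, and then (5) gives
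$$\langle w(\underline A)\xi,\xi\rangle=\langle A_jv,u\rangle=L(w). \tag{7}$$
Also $\langle\xi,\xi\rangle=L(1)$. By linearity $\langle f(\underline A)\xi,\xi\rangle=L(f)<0$, which contradicts (ii).

(iii)⇒(i). For $\underline A\in\mathcal D_S$, each matrix $p_i(\underline A)^{\mathsf T}s_i(\underline A)p_i(\underline A)$ is positive semidefinite.

(i)⇒(ii). Only the symmetry of $f$ needs proof. The polynomial $g=f-f^*$ vanishes on $\mathcal D_S$, so $-g^*g$ satisfies (ii) with $2d+1$ in place of $d$. The implication (ii)⇒(iii) gives a relation $g^*g+\sum_ip_i^*s_ip_i=0$, and Lemma 3.2 yields $g=0$. ∎

## 4. Eigenvalue optimization by one SDP

We now recover the other two main results of [CKP12]. In this section $\mathcal D_S$ is $\mathbb B$ or $\mathbb D$, the polynomial $f\in\mathbb R\langle\underline X\rangle_{2d+1}$ is symmetric, and
$$f_\star:=\inf\{\langle f(\underline A)\xi,\xi\rangle\mid \underline A\in\mathcal D_S,\ \|\xi\|=1\}.$$
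Call a linear functional $L$ on $\mathbb R\langle\underline X\rangle_{2d+2}$ *feasible* if it is invariant under $*$, nonnegative on $M_{S,d+1}$, and satisfies $L(1)=1$.

**4.1. Exactness.** Written with Gram matrices, the two problems below form a primal-dual pair of SDPs.

**Corollary 4.1.** *The infimum $f_\star$ is attained at matrices of size $\sigma(d)$, and*
$$f_\star=\max\{\lambda\mid f-\lambda\in M_{S,d+1}\}=\min\{L(f)\mid L\text{ feasible}\}.$$

*Proof.* The set $\mathcal D_S(\sigma(d))$ is compact. Let $(\underline A,\xi)$ minimize $\langle f(\underline A)\xi,\xi\rangle$ over this set and the unit vectors, with value $\mu$. Theorem 3.1 gives $f-\mu\in M_{S,d+1}$, and hence $f_\star=\mu$. If $f-\lambda\in M_{S,d+1}$ and $L$ is feasible, then $\lambda\le L(f)$. Equality holds for $\lambda=\mu$ and $L(g)=\langle g(\underline A)\xi,\xi\rangle$. ∎

**4.2. Extracting an optimizer.** Let $L$ be feasible with $L(f)=f_\star$. Unlike the functional of Lemma 3.3, it may be degenerate. We therefore divide $\mathbb R\langle\underline X\rangle_{d+1}$ by the null space of the form $L(q^*p)$, and take for $E$ the image of $\mathbb R\langle\underline X\rangle_d$.

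Every variable occurs in a constraint, so $\|X_jp\|\le\|p\|$ for $p\in\mathbb R\langle\underline X\rangle_d$. Thus (4) is well defined on $E$. The computations (5)–(7) are unchanged, and give $\underline A\in\mathcal D_S$, $\|\xi\|=1$ and $\langle f(\underline A)\xi,\xi\rangle=f_\star$.

## 5. Concave constraints and matrix coefficients

The savings over [HKM12] do not depend on the special shape of the constraints. Let
$$q=I_m-\Lambda-r^*r, \tag{8}$$
where $\Lambda=\Lambda^*$ is an $m\times m$ matrix, $r$ is a matrix with $m$ columns, and both have homogeneous linear entries. Every symmetric concave matrix polynomial with $q(0)=I_m$ has this form [HKM12, Proposition 2.1]. The next statement is thus the equivalence in [HKM12, Theorem 1.1(1)].

**Theorem 5.1** (Helton, Klep, McCullough). *Let $q$ be as in* (8), *and let $F=F^*\in\mathbb R\langle\underline X\rangle_{2d+1}^{\nu\times\nu}$. Then $F(\underline A)\succeq0$ whenever $q(\underline A)\succeq0$ if and only if*
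$$F=\sum_ig_i^*g_i+\sum_ih_i^*qh_i,\qquad g_i\in\mathbb R\langle\underline X\rangle_{d+1}^{1\times\nu},\quad h_i\in\mathbb R\langle\underline X\rangle_d^{m\times\nu}. \tag{9}$$

*Proof.* Clearly (9) implies the positivity. Suppose that $F$ has no representation (9). We follow the three steps of §3.3.

If the $g_i,h_i$ are not all zero and $w$ is a shortest word occurring in them, then the coefficient of $w^*w$ on the right of (9) is
$$\sum_i(g_i)_w^{\mathsf T}(g_i)_w+\sum_i(h_i)_w^{\mathsf T}(h_i)_w\ne0 .$$
This replaces Lemma 3.2.

Let $\bullet$ and the coefficient columns now run over all coefficients of all entries. The proof of Lemma 3.3 then applies as written. It gives a $*$-invariant functional $L$ on $\mathbb R\langle\underline X\rangle_{2d+2}^{\nu\times\nu}$ with $L(F)<0$, $L(g^*g)>0$ and $L(h^*qh)>0$ for all nonzero $g,h$ as in (9).

Give $\mathbb R\langle\underline X\rangle_{d+1}^{1\times\nu}$ the scalar product $\langle g,g'\rangle=L(g'^*g)$. Define symmetric operators $A_j$ on $E=\mathbb R\langle\underline X\rangle_d^{1\times\nu}$ by (4). View $h\in E^m$ as a matrix with $m$ rows, and let $P$ act row by row. Then $\Lambda(\underline A)h=P(\Lambda h)$ and $r(\underline A)h=P(rh)$, so
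$$\langle q(\underline A)h,h\rangle=\|h\|^2-\langle\Lambda h,h\rangle-\|P(rh)\|^2\ge L(h^*qh)\ge0 .$$
Let $e_1,\dots,e_\nu\in E$ be the constant unit rows. As in (7), $\langle w(\underline A)e_b,e_a\rangle=L(e_a^*we_b)$ for all words $w$ of length at most $2d+1$. For $\xi=(e_1,\dots,e_\nu)\in E^\nu$ we obtain
$$\langle F(\underline A)\xi,\xi\rangle=\sum_{a,b}L(e_a^*F_{ab}e_b)=L(F)<0 .$$
So $q(\underline A)\succeq0$, but $F(\underline A)\not\succeq0$. ∎

**Remark 5.2.** Suppose $r=0$, and let $w$ have length $d+1$. Comparing coefficients of $w^*w$ in (9) gives $\sum_i(g_i)_w^{\mathsf T}(g_i)_w=0$. Hence $\deg g_i\le d$, which is [HKM12, Theorem 1.1(2)], deduced as in [HKM12, Lemma 2.3].

## 6. Concluding remarks

The proof isolates two properties of the constraints. Their constant term is $1$, which prevents cancellation in Lemma 3.2. Their quadratic part is minus a sum of hermitian squares, which gives the inequality in (6). Apart from linear algebra, the only existence statement needed is that a nonempty compact subset of a Euclidean space has a shortest vector.

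The argument relies on finite dimension and on the grading by word length. We make no claim about the operator-valued or rational theorems of [Zal17, Vol21, JKM25, JKM26, JKV26].
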